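# Discovering bursts in a stream: tight memory bounds for optimizing the model parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg's burst model depends on a base rate and a change rate. Tatti showed how to optimize both within a factor $1+\epsilon$ by running the Viterbi algorithm on about $\epsilon^{-2}$ parameter pairs, and noted that the runs can be done online if the mean delay is known. We ask how far any one-pass algorithm can reduce the memory needed for this task.

We settle the question for the two-state model with positive integer delays and transition penalty $\tau\ge1$, once the sequence length and the range of the delays are polynomially large. Up to polylogarithmic factors, the answer is
$$\min\{\epsilon^{-8/9},\ \tau^{7/13}\epsilon^{-10/13}\}$$
bits, for both exponential and geometric delays. The lower bound is unconditional and holds for randomized algorithms that are told the mean. The matching algorithm is deterministic and does not need the mean. It limits only the memory kept between arrivals, and it is not time-efficient.

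## 1 Introduction

Bursts are periods in which events arrive unusually fast, and the data in which they are sought often comes as a stream. Kleinberg [9] finds bursts by assigning a level between $0$ and $k$ to each of $n$ delays. A base parameter $\beta$ and a change parameter $\alpha$ determine the rate of each level, and every step upwards costs $\tau=\gamma\log n$.

Tatti [13] showed that the customary choice of $\beta$ can hide bursts, and proposed optimizing $\alpha$ and $\beta$ together with the levels. The resulting $(1+\epsilon)$-approximation schemes test a grid of parameters. If the mean delay is known, the tests can run side by side in one pass, with $O(k)$ numbers each. The memory then grows as $\epsilon^{-2}$. We know of no earlier lower bound for this task.

We show that for $k=1$ the right amount of memory is
$$B(\epsilon,\tau)=\min\{\epsilon^{-8/9},\ \tau^{7/13}\epsilon^{-10/13}\},$$
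under the conditions in Table 1. The optimal exponent of $1/\epsilon$ is therefore $10/13$ for constant $\gamma$, such as the value $\gamma=1$ used in [13]. It rises to $8/9$ when $\tau\ge\epsilon^{-2/9}$.

**Table 1.** Bits kept between arrivals, for $\tau\ge1$ and integer delays in $[1,U]$. Here $C$ is an absolute constant, and $\tilde O$ hides powers of $\log(nUk/\epsilon)$.

| Problem | memory | conditions | source |
|---|---|---|---|
| Exp, Geo | $\tilde O(\epsilon^{-2})$ | constant $k$, mean known | [13] |
| Exp | $\Omega(B(\epsilon,\tau))$ | $k=1$, $\epsilon\le 1/C$, $n\ge(\tau/\epsilon)^C$, $U\ge C\epsilon^{-2}$ | Prop. 4.1 |
| Geo | $\Omega(B(\epsilon\log\frac1\epsilon,\tau))$ | as in the previous row | Prop. 4.1 |
| Exp, Geo | $\tilde O(B(\epsilon/k,\tau))$ | unrestricted computation | Prop. 5.2 |

The exponents have a geometric source. The score is governed by a convex, piecewise linear function of two variables. Describing a general Lipschitz convex function on a square takes about $\epsilon^{-1}$ bits [4], while an average of hinge functions with straight creases takes about $\epsilon^{-4/5}$ bits [1, 10]. Our function lies between these classes. Its creases can bend, because a burst can grow gradually as the parameters move, but their total bending is limited. This gives $8/9$. When the penalty is small, it also matters that bursts have integer lengths, which restricts the directions of the creases. This gives $10/13$.

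Sections 2 and 3 introduce the model and the streaming problem. Section 4 gives the lower bound and Section 5 the upper bound. Section 6 covers related work, and Section 7 concludes. All proofs are in the Appendix.

## 2 Preliminaries

Let $S=s_1,\ldots,s_n$ be a sequence of delays, and write $x_+=\max(x,0)$. A level sequence consists of integers $0\le\ell_i\le k$, with $\ell_0=0$. Its score is
$$\sum_{i=1}^n\Big[\theta_{\ell_i}s_i+Z(\theta_{\ell_i})+\tau(\ell_i-\ell_{i-1})_+\Big].$$
The two models of [13] correspond to the following choices.

- **Exp:** $\theta_j=\beta\alpha^j$ with $\alpha\ge1$ and $\beta>0$, and $Z(\theta)=-\log\theta$.
- **Geo:** $\theta_j=-\log(\beta\alpha^j)$ with $0<\alpha\le1$ and $0<\beta<1$, and $Z(\theta)=-\log(1-e^{-\theta})$.

Let $Q_S(\alpha,\beta)$ be the smallest score of a level sequence. As in [13], the ratio for Exp is measured after a shift, $\bar Q_S=Q_S-\sum_i\log s_i$, which makes the optimum independent of the unit of time. For Geo we set $\bar Q_S=Q_S$. In both models $\bar Q_S\ge n$ when the delays are positive integers.

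For $A\subseteq\{1,\ldots,n\}$, let $\mathrm{runs}(A)$ be the number of maximal intervals in $A$. The *gain* of $S$ is the convex function
$$G_S(c,w)=\max_A\Big[\sum_{i\in A}(c-s_i)-w\cdot\mathrm{runs}(A)\Big].$$
The standard decomposition into level sets [6, 8] expresses the score through the gain.

**Proposition 2.1.** *Assume nonnegative delays and $\alpha\ne1$. Let*
$$c_j=\frac{Z(\theta_{j-1})-Z(\theta_j)}{\theta_j-\theta_{j-1}},\qquad w_j=\frac{\tau}{\theta_j-\theta_{j-1}}.$$
*Then*
$$Q_S(\alpha,\beta)=\theta_0\sum_i s_i+nZ(\theta_0)-\sum_{j=1}^k\frac{\tau}{w_j}G_S(c_j,w_j).$$

## 3 Problem definition

An algorithm with little memory cannot hold the level sequence, so we ask only for the parameters. One further run of the Viterbi algorithm recovers the levels.

**Problem 3.1 (streaming Exp and Geo).** *Given $n$, $U$, $k$, $\gamma$ and $0<\epsilon<1$, read integer delays $s_1,\ldots,s_n\in[1,U]$ once, in order. With probability at least $2/3$, output $\alpha$ and $\beta$ such that*
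$$\bar Q_S(\alpha,\beta)\le(1+\epsilon)\min\bar Q_S.$$

The *memory* of an algorithm is the largest number of bits that it keeps from one delay to the next. Computation between arrivals and access to random bits are free. Both of our bounds refer to this model.

## 4 Lower bound

Our main result is the following.

**Proposition 4.1.** *There is a constant $C$ with the following property. Let $k=1$, $\epsilon\le1/C$, $\tau\ge1$, $n\ge(\tau/\epsilon)^C$ and $U\ge C\epsilon^{-2}$. Then streaming Exp needs $\Omega(B(\epsilon,\tau))$ bits, and streaming Geo needs $\Omega(B(\epsilon\log\frac1\epsilon,\tau))$ bits. This holds even if the mean delay is given in advance and all delays are within a factor of $20$ of each other.*

A hard sequence has a prefix that hides many random signs and a suffix that asks a question about them.

### 4.1 Hiding signs in the prefix

Fix a real $\lambda\ge1$ and an even integer $m\ge10\lambda$. Put $W=4m^2$ and $\Lambda=W/\lambda$, so that $\Lambda\ge40m$. For integers $x\in[2\Lambda,4\Lambda]$ and $y\in[W,3W]$, and noise values $\xi_m,\ldots,\xi_{2m}\in[0,1]$, define
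$$\bar a_j=j^2+xj-y,\qquad a_j=\bar a_j+\xi_j\qquad(m\le j\le2m).$$
The *valley* $(x,y)$ consists of $m$ copies of $a_m/m$, followed by the $m$ differences $a_{j+1}-a_j$. It is nondecreasing, and $a_j$ is the sum of its first $j$ delays.

A *round* lists all valleys, each with its own noise and each followed by a *separator* of $m$ copies of $5\Lambda$. A round has length $N=\Theta(m^3\Lambda)$, and its delays lie in $[\Lambda,5\Lambda]$.

For $\nu=(j,x,y)$ with even $j\in[m,2m)$, define the area-preserving map
$$\pi_\nu(c,w)=\big(jc-w-\bar a_j,\ (j+1)c-w-\bar a_{j+1}\big).$$
We call $\pi_\nu^{-1}([0,1)^2)$ a *cell* of direction $j$. It has width $2$, height at most $4m$, and a corner at $(x+2j+1,\ y+j^2+j)$. As $(x,y)$ ranges over $\mathbb Z^2$, the cells of one direction tile the plane. By the formula for the corner, every cell contained in
$$R=[3\Lambda,4\Lambda]\times[2W,3W]$$
belongs to a valley of the round. We give each such cell a sign $z_\nu\in\{-1,1\}$.

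Fix a nonzero smooth function $g$ with compact support in $(0,1)^2$, and put
$$f=(\partial_1+\partial_2)g,\qquad\varphi=\partial_1\partial_2(\partial_1+\partial_2)f.$$
Scale $g$ so that $|\varphi|\le1$. For each signed cell $\nu=(j,x,y)$, draw the pair $(\xi_j,\xi_{j+1})$ of the valley $(x,y)$ from the density $1+z_\nu\varphi$. Draw all other noise values uniformly. All these draws are independent.

Since $\varphi$ integrates to zero in either variable, every single $\xi_j$ is uniform. The signs nevertheless lower the expected gain by exactly
$$P_z=\sum_\nu z_\nu\psi_\nu,\qquad\text{where }\psi_\nu=f\circ\pi_\nu.$$
We will show that the $\Theta(m^5/\lambda)$ functions $\psi_\nu$ are close enough to orthogonal that a short message cannot predict the sign of $P_z$ at a random point.

### 4.2 Reading a sign with the suffix

The suffix consists of three long constant runs, with values close to $1$, $3$ and $9$ in suitable units. Its score has two equally deep minima, since the middle run can be placed on either level. We tune the runs so that one minimum lies at a chosen point of $R$ and the other lies outside $R$. The sign of $P_z$ at the chosen point then decides which minimum a good algorithm must report.

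The typical relative size of this effect is $\lambda^2m^{-13/2}$. Setting it to about $\epsilon$ gives $m^5/\lambda\approx\lambda^{7/13}\epsilon^{-10/13}$. The condition $m\ge10\lambda$ limits $\lambda$ to about $\epsilon^{-2/9}$, where the bound reaches $\epsilon^{-8/9}$.

## 5 Matching upper bound

We first show that the gain of every sequence has a short description.

**Proposition 5.1.** *Let $S$ consist of $n$ nonnegative reals, and let $\lambda>0$ and $0<\eta\le1/2$. Then $G_S$ can be described on $[0,1]\times[\lambda,2\lambda]$, with error at most $\eta n$ at every point, using $B(\eta,\max(\lambda,1))\log^{O(1)}(n/\eta)$ bits.*

From such descriptions, Appendix D builds a *summary* of a segment of the stream. Replacing a segment by another one with the same summary changes the relevant scores very little. For each summary we fix one segment that has it, called its *representative*.

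Call parameters *tame* if $Z(\theta_{j-1})-Z(\theta_j)\le\log(1+nU)$ for all $j$. We will see that tame optimal parameters always exist.

**Algorithm 1.**

1. Start with an empty stack.
2. For each delay, push its summary. While the top two summaries describe segments of equal length, replace them by the summary of the concatenation of their representatives.
3. At the end, concatenate the representatives on the stack into a sequence $S'$.
4. Return tame optimal parameters for $S'$.

**Proposition 5.2.** *For $\tau\ge1$ and every $k\ge1$, Algorithm 1 solves streaming Exp and streaming Geo deterministically with $\tilde O(B(\epsilon/k,\tau))$ bits of memory.*

Representatives are found by exhaustive search. The purpose of the algorithm is to show that the exponents in Proposition 4.1 cannot be raised.

## 6 Related work

**Bursts and online decoding.** The model is due to Kleinberg [9]. The problems Exp and Geo, and the remark about running their algorithms online, are due to Tatti [13]. Šrámek, Brejová and Vinař [12] study the memory needed to output a Viterbi path when the parameters are fixed.

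**Sketching hinge functions.** The closest memory bounds that we know concern support vector machines. Andoni et al. [1] sketch an average of hinge functions in the plane in about $\epsilon^{-4/5}$ space, and Li, Lin and Woodruff [10] prove this optimal. Appending data so that the optimizer reveals a bit is also the strategy of the optimization lower bounds in [1]. Those constructions have straight creases, so they cannot give an exponent above $4/5$ in the plane.

**Tools.** After rescaling, our cells at $m\approx\lambda$ have the parabolic shape of the curvelets of Candès and Donoho [5]. The convolution identity in Lemma B.1 is the truncated power identity from box spline theory [3]. The upper bound uses known properties of total variation denoising [6, 7, 8], Maurey's sampling argument [11], and the merging scheme of Bentley and Saxe [2].

## 7 Concluding remarks

For the two-state model and sufficiently long streams, we determined the one-pass memory needed to optimize both parameters, up to polylogarithmic factors. The dependence $\epsilon^{-2}$ can be lowered to $\epsilon^{-10/13}$ for constant $\gamma$ and to $\epsilon^{-8/9}$ for arbitrary $\tau\ge1$, and no further.

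Our lower bound is proved only for $k=1$, and we have not determined the dependence on $k$. We also have not addressed whether the same memory suffices for an algorithm with fast updates, or how much additional passes help.

## A Proof of Proposition 2.1

A level sequence corresponds to the nested sets $A_j=\{i:\ell_i\ge j\}$. Its score is $\theta_0\sum_is_i+nZ(\theta_0)-\sum_jg_j(A_j)$, where
$$g_j(A)=\sum_{i\in A}\big[Z(\theta_{j-1})-Z(\theta_j)-(\theta_j-\theta_{j-1})s_i\big]-\tau\,\mathrm{runs}(A).$$
Since $\max g_j=(\tau/w_j)G_S(c_j,w_j)$, it suffices to find nested maximizers.

The bracket is nonincreasing in $j$. For Exp, the first difference is constant and the second increases. For Geo, the second difference is constant and $Z$ is convex. As $\mathrm{runs}$ is submodular,
$$g_j(A\cup A')+g_{j+1}(A\cap A')\ge g_j(A)+g_{j+1}(A').$$
So if $A$ maximizes $g_j$ and $A'$ maximizes $g_{j+1}$, then $A\cap A'$ also maximizes $g_{j+1}$. Induction on $j$ gives nested maximizers. ∎

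## B Proof of Proposition 4.1

We use the notation of Section 4.1. Let $G_0$ be the expected gain of a round whose noise values are all independent and uniform. The first lemma computes the effect of the signs.

**Lemma B.1.** *For $c\le4\Lambda$ and $0<w\le3W$, the gain of a concatenation of rounds is the sum of the gains of its valleys, and the expected gain of one round is $G_0-P_z$.*

*Proof.* Removing a whole separator from a set $A$ gains at least $m\Lambda>w$ and adds at most one run. If $A$ contains only part of a separator, removing that part adds no run. So an optimal set avoids the separators.

In a valley, the best nonempty set is a prefix. The first $m$ delays are equal, so the gain of the valley is $\max_{m\le j\le2m}(l_j)_+$, where $l_j=jc-w-a_j$. The sequence $l_j$ is concave, so each set $\{j:l_j>t\}$ is an interval. Counting its elements and its adjacent pairs, and integrating over $t>0$, gives
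$$\max_j(l_j)_+=\sum_j(l_j)_+-\sum_j\min(l_j,l_{j+1})_+.$$

The signs affect the expectation of only those terms $\min(l_j,l_{j+1})_+$ that belong to signed cells. Let $T(p,q)=\min(p,q)_+$. The expectation of such a term increases by $z_\nu(T*\varphi)(\pi_\nu(c,w))$. Now $(\partial_1+\partial_2)T$ is the indicator of the positive quadrant, so $\partial_1\partial_2(\partial_1+\partial_2)T$ is the Dirac mass at the origin. Hence $T*\varphi=f$. ∎

Next we show that the expected gain is smooth.

**Lemma B.2.** *On $R$, the functions $G_0$ and $P_z$ have Lipschitz gradients. Their derivatives $\partial_c^2$, $\partial_c\partial_w$ and $\partial_w^2$ are $O(m^3)$, $O(m^2)$ and $O(m)$, respectively.*

*Proof.* For $P_z$ this follows from the chain rule, since a point lies in $m/2$ cells.

For a valley, let $\Phi(c)=\max_j(jc-a_j)$, and let $j(c)$ be the maximizing index. Summing over the valleys,
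$$\partial_wG_0=-\sum\Pr[\Phi(c)>w],\qquad\partial_cG_0=\sum\mathbb E\big[j(c)\,\mathbf 1[\Phi(c)>w]\big].$$
If $c-x\le-12m$, then $\Phi(c)\le0$. If $c-x\ge12m$, then $j(c)=2m$ and $\Phi(c)>3W$. Thus, near a given $c$, only $O(m)$ values of $x$ give nonconstant terms. We consider only these $O(m^3)$ valleys.

The delay $a_{j+1}-a_j$ has density at most $1$ and lies in $(x+2j,x+2j+2)$. These intervals are disjoint, so $j(c)$ takes at most two values, which depend only on $x$ and $c$. For fixed $x$ and $j$, the variables $jc-a_j$ for different $y$ are uniform on disjoint unit intervals. Therefore the expected number of valleys with $\Phi(c)$ in a given interval of length $t$ is $O(mt)$. This bounds $\partial_w^2G_0$.

Now increase $c$ by a small $t$. In each valley, $\mathbb E\,j(c)$ grows by at most $t$, and $\Phi(c)$ grows by at most $2mt$. In expectation, $O(m^2t)$ valleys cross the level $w$, and each adds at most $2m$ to $\partial_cG_0$. The total increase is $O(m^3t)$. Finally, $G_0$ is convex, so its mixed derivative is at most the geometric mean of the two bounds. ∎

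The third lemma says that the functions $\psi_\nu$ are nearly orthogonal.

**Lemma B.3.** *Every $h\in L^2(\mathbb R^2)$ satisfies $\sum_\nu\langle h,\psi_\nu\rangle^2=O(\|h\|_2^2)$.*

*Proof.* Put $\chi_\nu=g\circ\pi_\nu$, so that $\psi_\nu=-\partial_w\chi_\nu$. Let $D_j=\partial_c+j\partial_w$. If $\nu$ has direction $j$, then $D_j^p\chi_\nu=(\partial_2^pg)\circ\pi_\nu$, which is $O(1)$ for $p\le2$.

Let $\nu'$ have direction $i\ne j$. Since $\partial_w=(D_i-D_j)/(i-j)$,
$$\langle\psi_\nu,\psi_{\nu'}\rangle=-(i-j)^{-2}\big\langle(D_i-D_j)^2\chi_\nu,\chi_{\nu'}\big\rangle.$$
Expand the square, and move each $D_i$ onto $\chi_{\nu'}$ by integration by parts. The result is $O((i-j)^{-2})$ times the area shared by the two cells.

Cells of one direction are disjoint and have area $1$. So the absolute row sums of the Gram matrix are $O(1+\sum_{d\ge1}d^{-2})=O(1)$. This bounds its operator norm, which proves the claim. ∎

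We now pass from gains to scores for Exp. With $k=1$, choosing $(\alpha,\beta)$ amounts to choosing $\theta=(\theta_0,\theta_1)$ with $0<\theta_0\le\theta_1$.

Assume that $\tau/\lambda$ is an integer. Divide each delay of a round by $\Lambda$ and repeat it $\tau/\lambda$ times, and call the result a *scaled round*. An optimal set never needs to split a run of equal delays. So, by Proposition 2.1, the score of a scaled round depends on the gain of the original round at the point
$$X(\theta)=\frac{\big(\Lambda\log(\theta_1/\theta_0),\ W\big)}{\theta_1-\theta_0}.$$
The map $X$ is a diffeomorphism from $\{0<\theta_0<\theta_1\}$ onto the positive quadrant. Where Lemma B.1 applies, the expected score per delay is $F_A+e_z$, with
$$F_A(\theta)=\theta_0\bar s-\log\theta_0-\frac{\theta_1-\theta_0}{\Lambda N}G_0(X(\theta)),\qquad e_z(\theta)=\frac{\theta_1-\theta_0}{\Lambda N}P_z(X(\theta)).$$
Here $\bar s$ is the expected mean delay. It does not depend on $z$, because every $\xi_{2m}$ is uniform.

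The suffix is described by a distribution on three values $v$. Apart from the penalty, its score per delay is
$$F_B(\theta)=\mathbb E_v\min_{j\in\{0,1\}}(\theta_jv-\log\theta_j).$$

**Lemma B.4.** *There are disjoint closed discs $V$ and $V'$, centred at $(1/9,1/2)$ and $(1/6,1)$, and a constant $\delta_0>0$, such that Lemma B.1 applies on $X(V\cup V')$ and the following holds. Let $0<\delta\le\delta_0$, and let $\theta^*$ be within $\delta_0$ of the centre of $V$. Then there are a number $F^*$ and a distribution on three values in $[0.9,9.1]$ with mean $13/3$, both independent of $z$, such that $F=F_B+\delta(F_A+e_z)$ satisfies*

1. $\min_{V'}F=F^*$;
2. $0\le F^*+\delta e_z(\theta^*)-\min_VF=O(|\nabla e_z(\theta^*)|^2)$.

*Moreover, $F_B\ge F^*+\Omega(1)$ outside $V\cup V'$, even after sufficiently small changes to the values and their weights.*

*Proof.* Give weight $p/2$ to each of the values $\mu_1-d$ and $\mu_1+d$, and weight $1-p$ to $\mu_0$. The *base choice* is $(p,\mu_1,\mu_0,d)=(2/3,2,9,1)$, which is uniform on $\{1,3,9\}$.

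A value prefers level $1$ when it is below $\log(\theta_1/\theta_0)/(\theta_1-\theta_0)$. So $F_B$ is the minimum of four functions, according to how many values use level $1$. At the base choice, the two functions that use a single level are at least $1+\log(13/3)$. The other two are strictly convex and coercive. Both have the smaller minimum $1+\frac13\log36$, attained at the two stated centres. For any fixed small discs, the last claim therefore holds if the choice is near the base choice and $F^*$ is near this minimum.

The centres are mapped to about $(3.87\Lambda,2.57W)$ and $(2.15\Lambda,1.2W)$. Take the discs so small that $X(V)\subset R$, that $X(V')$ misses $R$, and that Lemma B.1 applies on both. Then $e_z=0$ on $V'$. We may also assume that, near the base choice, two values use level $1$ throughout $V$ and one does throughout $V'$. On $V$ this gives
$$F_B=p(\theta_1\mu_1-\log\theta_1)+(1-p)(\theta_0\mu_0-\log\theta_0).$$

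We have $G_0\le4\Lambda N$, $|\partial_cG_0|\le N$ and $|\partial_wG_0|\le N/m$. Also $\Lambda N=\Theta(m^3\Lambda^2)$ and $W=O(m\Lambda)$. Together with Lemma B.2, these bounds show that $F_A$, $e_z$ and their first two derivatives are $O(1)$ on $V$, and that $F_A=O(1)$ on $V'$. So for small $\delta_0$, the function $F$ is strongly convex on $V$ with a constant modulus.

Choose $p$, $\mu_1$ and $\mu_0$ to satisfy
$$p\mu_1=\frac p{\theta_1^*}-\delta\,\partial_{\theta_1}F_A(\theta^*),\qquad(1-p)\mu_0=\frac{1-p}{\theta_0^*}-\delta\,\partial_{\theta_0}F_A(\theta^*),$$
together with $p\mu_1+(1-p)\mu_0=13/3$. Substitution leaves a linear equation in $p$ whose coefficient is close to $-7$. The solution is therefore within $O(\delta_0)$ of the base choice. The gradient of $F_B+\delta F_A$ now vanishes at $\theta^*$. Let $F^*$ be the value of this function at $\theta^*$. Strong convexity gives claim 2.

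Changing $d$ affects neither the mean nor $F$ on $V$. On $V'$ we have $\partial F/\partial d=-p(\theta_1-\theta_0)/2$, which is negative and bounded away from zero. At $d=1$, the minimum over $V'$ is within $O(\delta_0)$ of $F^*$. So some $d=1+O(\delta_0)$ gives claim 1. ∎

It remains to assemble the stream and count bits.

*Proof of Proposition 4.1.* We first treat algorithms for Exp whose output has additive error $O(\epsilon n)$. This includes every solution of streaming Exp, because $\min\bar Q_S=O(n)$ when the delays are within a constant factor of each other.

*Parameters.* Let $K$ be a large constant, fixed below. Choose $\lambda\ge1$ such that $\tau/\lambda$ is an integer and $\lambda=\Theta(\min(\tau,\epsilon^{-2/9}))$. Choose an even $m$ such that
$$\sigma:=\lambda^2m^{-13/2}\in[K\epsilon,2K\epsilon].$$
Keeping $\lambda$ below a small multiple of $\epsilon^{-2/9}$ ensures that $m\ge10\lambda$. We have $m\to\infty$ as $\epsilon\to0$, and
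$$\frac{\sqrt m}{\Lambda N}=\Theta(\sigma),\qquad\frac{m^5}{\lambda}=\Theta(B(\epsilon,\tau)).$$

Let $R'\subset R$ be a rectangle with sides $\Theta(\Lambda)$ and $\Theta(W)$ whose preimage under $X$ lies within $\delta_0$ of the centre of $V$. Draw the signs $z$ and a point $Y\in R'$ uniformly and independently. Put $\theta^*=X^{-1}(Y)$.

*The stream.* The prefix consists of $n_A$ delays that form independent scaled rounds. With $n_B=n-n_A$, we choose the number of rounds so that $\delta=n_A/n_B\in[\delta_0/2,\delta_0]$. For large $C$ this is possible, with at least $\epsilon^{-5}$ rounds.

The score per delay of a round is bounded and $O(1)$-Lipschitz on $V\cup V'$. Apply Hoeffding's inequality on an $\epsilon^2$-net. For each $z$, it gives a realization whose score per delay is $F_A+e_z+O(\epsilon^2)$ throughout $V\cup V'$ and whose mean is $\bar s+O(\epsilon^2)$. Fix that realization.

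The suffix has $n_B$ delays in three constant runs, with the values and proportions that Lemma B.4 gives for $\theta^*$.

Let $M=3\lceil\epsilon^{-2}\rceil$. Move each delay by $O(\epsilon^2)$ to a multiple of $1/M$, in such a way that the prefix has sum $\lfloor Mn_A\bar s\rfloor/M$ and the suffix has sum $13n_B/3$. In units of $1/M$, the delays are integers in $[M/2,10M]$, and their mean is the same for all $z$ and $Y$. The prefix depends only on $z$, and the suffix only on $Y$. We continue to compute in the old units.

The penalties in the suffix and at the junction total $O(\tau)=O(\epsilon^2n)$. Hence $Q_S/n_B=F+O(\epsilon^2)$ on $V\cup V'$. Outside the discs, $Q_S/n_B\ge F^*+\Omega(1)$, by the last claim of Lemma B.4 and because every delay $s$ of the prefix costs at least $1+\log s>0$.

*The output predicts a sign.* Write $P=P_z(Y)$. Each of the $m/2$ directions tiles $R'$ by signed cells, apart from a boundary part of relative area $o(1)$. The signs are independent, so
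$$\mathbb EP^2=\Theta(m),\quad\mathbb EP^4=O(m^2),\quad\mathbb E(\partial_cP_z(Y))^2=O(m^3),\quad\mathbb E(\partial_wP_z(Y))^2=O(m).$$
By Hölder's inequality, $\mathbb E|P|\ge8a\sqrt m$ for some constant $a>0$ that does not depend on $K$. The chain rule gives
$$\mathbb E|\nabla e_z(\theta^*)|^2=O\Big(\frac{\Lambda^2m^3+W^2m}{(\Lambda N)^2}\Big)=O(\sigma/\sqrt m).$$

Call $(z,Y)$ *good* if $|P|\ge a\sqrt m$ and $|\nabla e_z(\theta^*)|^2\le\sigma m^{-1/4}$. By Markov's inequality the second condition fails with probability $o(1)$. By Cauchy–Schwarz, the pairs that are not good thus contribute at most $(a+o(1))\sqrt m$ to $\mathbb E|P|$.

For a good pair, Lemma B.4 shows that $\min_VF-\min_{V'}F$ has the sign of $P$ and has size $\Omega(\sigma)=\Omega(K\epsilon)$. Choose $K$ so that this exceeds the error of the algorithm. A correct output then lies in $V$ exactly when $P<0$. Let $h=-1$ if the output lies in $V$, and $h=1$ otherwise. On a good pair, $h$ equals the sign of $P$ with probability at least $2/3$. Therefore
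$$\mathbb E[hP]\ge\tfrac13\mathbb E|P|-\tfrac43(a+o(1))\sqrt m\ge a\sqrt m.$$

*Counting bits.* Fix the random bits of the algorithm so that this inequality still holds. Suppose that it keeps $b$ bits after the prefix. Each of its $2^b$ states $\omega$ determines a function $h_\omega:R'\to\{-1,1\}$ of $Y$, which we extend by zero. Thus
$$a\sqrt m\le\mathbb E_z\max_\omega\frac1{|R'|}\sum_\nu z_\nu\langle h_\omega,\psi_\nu\rangle.$$
By Lemma B.3, each of these linear forms in $z$ has a coefficient vector of norm $O(|R'|^{-1/2})$. The standard bound for a maximum of sub-Gaussian variables makes the right side $O(\sqrt{b/|R'|})$. Hence
$$b=\Omega(m|R'|)=\Omega(m^5/\lambda)=\Omega(B(\epsilon,\tau)).$$

*Geometric delays.* Use the same integer sequences. At a common $\theta$, the cost of a delay under Geo exceeds its cost under Exp by
$$\log\frac{\theta}{1-e^{-\theta}}\in[0,\theta].$$
In integer units, the optimal rates for Exp are $O(1/M)$. So the Geo score is at least the Exp score everywhere, and the two optima differ by $O(\epsilon^2n)$. Both optima are $O(n\log\frac1\epsilon)$. Consequently, a solution of Geo with relative error $O(\epsilon/\log\frac1\epsilon)$ solves Exp with additive error $O(\epsilon n)$. Running the construction with $\epsilon\log\frac1\epsilon$ in place of $\epsilon$ gives the claim. ∎

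## C Proof of Proposition 5.1

If $\lambda\ge n$, the gain vanishes on the rectangle, so assume that $\lambda<n$. Put $\bar\lambda=\max(\lambda,1)$, and let $\Gamma(c,t)=G_S(c,\lambda(1+t))$ on $[0,1]^2$. In this appendix, $\tilde O$ hides powers of $\log(n/\eta)$.

A *polygon* is a continuous piecewise linear function $x:[0,1]\to[0,2]$. We write $v(x)$ for its largest absolute slope, $\kappa(x)$ for the total variation of its slope, and $f_x(c,t)=(c-x(t))_+$.

The first lemma splits $\Gamma$ into hinges that bend little on average.

**Lemma C.1.** *There are polygons $x_1,\ldots,x_n$ such that $\Gamma=\sum_if_{x_i}$ and the following hold.*

1. $\sum_i(v(x_i)+\kappa(x_i))=O(n\log2n)$.
2. *Up to a function of $c$ alone, $f_{x_i}=\sum_mf_{x_{i,m}}$, where $m\le n$ ranges over powers of two. The polygon $x_{i,m}$ has $O(m)$ pieces, with slopes in $\{0\}\cup\{\pm\lambda/j:m\le j<2m\}$.*

*Proof.* Add two very large values $s_0$ and $s_{n+1}$, and let $u(w)$ minimize
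$$\frac12\sum_i(u_i-s_i)^2+\frac w2\sum_i|u_{i+1}-u_i|.$$
The minimizer is continuous in $w$. We use two known facts.

- For every $c$, the set $\{i:u_i(w)<c\}$ minimizes $\sum_{i\in A}(s_i-c)+\frac w2\,\mathrm{cut}(A)$, where $\mathrm{cut}(A)$ counts the adjacent pairs with exactly one member in $A$ [6, 8].
- If $u_i(w)=u_{i+1}(w)$, then the same holds for every larger $w$ [7, Proposition 2].

For $w\le2\lambda$, the two end values stay above $2$ and above all other values. On sets that avoid them, $\mathrm{cut}=2\,\mathrm{runs}$. So $\partial_cG_S=|\{i:u_i<c\}|$ for almost all $c\le2$, and integration gives $G_S(c,w)=\sum_{i=1}^n(c-u_i(w))_+$.

A *block* is a maximal interval on which $u$ is constant. Summing the optimality conditions over a block $I$ shows that its value is
$$u_I=\frac{\sum_{i\in I}s_i+p_Iw}{|I|}.$$
Here $p_I$ is $1$ for a local minimum, $-1$ for a local maximum, and $0$ otherwise. In particular $u\ge0$.

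As $w$ grows, blocks only merge. The number $p_I$ is half the difference of the signs of the two steps that bound $I$, so it is additive under merges. We process simultaneous merges one step at a time.

Choose $h\in(1,2)$ such that no block starts, rests or merges at height $h$. Set $x_i(t)=\min(u_i(\lambda(1+t)),h)$. This does not change the sum for $c\le1$.

For claim 2, let $x_{i,m}$ follow $x_i$ while the block of $i$ has size in $[m,2m)$, and let it be constant before and after. The identity follows by telescoping, and the formula for $u_I$ gives the pieces and slopes.

For claim 1, call a block *active* if $u_I<h$ and $p_I\ne0$. A local minimum below $h$ has size at least $\lambda/2$. So at $t=0$, the set $\{i:u_i<h\}$ has at most $2n/\lambda$ runs. Minima and maxima alternate within a run, so there are at most $4n/\lambda$ active blocks.

A merged block is active only if exactly one of its two parts was, and we regard it as the continuation of that part. A new active block therefore appears only when a local maximum descends through $h$, which joins two runs. Runs are never created or split, since only local maxima descend and only local minima rise. Hence at most $6n/\lambda$ active blocks ever exist.

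The absolute slopes of the members of an active block sum to $\lambda$. Its appearance and its disappearance thus contribute at most $\lambda$ each to the initial slopes and the slope changes. When it grows from size $j$ to size $j'$ by absorbing a resting block, the slopes change in total by
$$2\lambda(1-j/j')\le2\lambda\log(j'/j).$$
Each active block therefore contributes $O(\lambda\log2n)$. Since $v(x_i)\le|x_i'(0)|+\kappa(x_i)$, claim 1 follows. ∎

We describe $\Gamma$ by its coefficients in the Faber–Schauder basis. Let $J=\lceil\log_2(1/\eta)\rceil$. A *scale* is a pair $r,\rho\in\{2^{-1},\ldots,2^{-J}\}$. For a function $f$, take its centred second difference with step $r$ in $c$, and then with step $\rho$ in $t$. Let $y(f)$ be the vector of the results at the points where $c$ is an odd multiple of $r$ and $t$ is an odd multiple of $\rho$. This vector has fewer than $1/(r\rho)$ entries, and it vanishes for functions of $c$ alone. A *row* consists of the entries that share one value of $t$.

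By repeated midpoint interpolation, each value of $\Gamma$ on the $2^{-J}$-grid is a combination of $O(1)$ boundary values and at most one entry from each scale, with weights at most $1$ in absolute value.

The function $\Gamma$ is $n$-Lipschitz in each variable, since an optimal set has at most $n/\lambda$ runs. So its values on the grid suffice. On each side of the square it is convex, and is therefore within $\eta n$ of a piecewise linear function with $O(\eta^{-1/2})$ pieces. This is within our budget. It remains to describe $y(\Gamma)$ at each scale with entrywise error $\tilde O(\eta n)$. Dividing $\eta$ by a polylogarithmic factor then gives the proposition.

Fix a scale. The second difference of $f_x$ in $c$ equals $(r-|c-x(t)|)_+$. For each $t$, it is nonzero for at most one odd multiple $c$ of $r$.

An *atom* is a vector of one of two kinds. It either has $O(1)$ nonzero entries, or has the form $y(f_x-f_{x'})$, restricted to an interval of rows, where $x$ and $x'$ have $O(1)$ pieces and slopes at most $\bar\lambda$. An atom is specified by $O(1)$ numbers.

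**Lemma C.2.** *Let $y$ be a sum of polynomially many atoms whose Euclidean norms total $A$, and let $D\le\mathrm{poly}(n/\eta)$ be a positive integer. Then $\tilde O(D)$ bits describe $y$ with entrywise error $A/D+\eta$.*

*Proof.* Sample $D$ atoms with probabilities proportional to their norms, rescale each to norm $A$, and average. The result has mean $y$, and its expected squared error is at most $A^2/D$. Fix a sample that achieves this, and also store the $D$ largest entries of its error. Every other entry is at most $A/D$.

To bound the precision, first discard the atoms whose norm is below a sufficiently small inverse polynomial. All stored numbers are then polynomially bounded. Specify each linear piece by its slope, its intercept and its range of grid times. Rounding to $O(\log(n/\eta))$ bits adds error at most $\eta$. ∎

The next two lemmas decompose a hinge into atoms.

**Lemma C.3.** *Let $x$ be a polygon with $p=O(n)$ pieces, and let $v=v(x)\le\bar\lambda$. Then $y(f_x)$ is a sum of $O(p)$ atoms of total norm*
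$$\tilde O\Big(\min\big\{(r\rho)^{1/8}(1+v+\kappa(x)),\ (r\rho)^{1/4}v^{3/4}p^{1/2}\big\}\Big).$$

*Proof.* Start from the constant $x(0)$, pass to the chord of $x$, and refine recursively by inserting the middle vertex of each interval. The recursion has depth $O(\log2p)$.

One step changes the polygon on an interval $I$ of length $\ell$, and its effect on $y$ is an atom. All slopes involved are at most $v$ in absolute value. The polygon moves by at most $\ell\kappa_I$, where $\kappa_I\le2v$ is the oscillation of the slope of $x$ inside $I$. For the first step we take $\kappa_I=v$.

The atom has $O(1+\ell/\rho)$ nonzero entries, each of size $O(\min(r,v\rho,\ell\kappa_I))$. With $\rho'=\min(\rho,\ell)$, its norm is therefore
$$O\big((\ell/\rho')^{1/2}\min(r,\ v\rho',\ \ell\kappa_I)\big).$$
Bound the minimum by a geometric mean, with weights $(\frac18,\frac58,\frac14)$ or $(\frac14,\frac34,0)$. This gives the two bounds
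$$O\big((r\rho)^{1/8}v^{5/8}\ell^{3/4}\kappa_I^{1/4}\big)\qquad\text{and}\qquad O\big((r\rho)^{1/4}v^{3/4}\ell^{1/2}\big).$$
At each depth there are at most $p$ intervals, with $\sum\ell\le1$ and $\sum\kappa_I\le v+\kappa(x)$. Hölder's inequality completes the proof. ∎

When there are few slopes, most of a hinge can be read from a common table.

**Lemma C.4.** *Assume that $r\rho\le1/D$, and fix $m$. There is a table of $\tilde O(D)$ vectors, independent of $S$, such that every $y(f_{x_{i,m}})$ is a sum of $\tilde O(m)$ table vectors and $\tilde O(m)$ atoms, each atom of norm $O((\bar\lambda/D)^{1/2})$.*

*Proof.* Put $v=\bar\lambda/m$. The row at $t$ depends only on the dyadic interval $[t-\rho,t+\rho]$. There are $O(m)$ rows whose interval has a vertex of the polygon in its interior. Each has at most three nonzero entries, of size
$$O(\min(r,v\rho))=O((vr\rho)^{1/2})=O((\bar\lambda/D)^{1/2}).$$
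We take these rows as atoms.

The other rows can be grouped into $O(mJ)$ dyadic intervals on which the polygon is linear. Consider one of length $\ell$, and put $\sigma=m/(\ell D)$.

If $\sigma\le1$, round the initial value of the line to a multiple of $\sigma$, and use the corresponding rows as a table vector. The rounded line may leave $[0,2]$ slightly, which does not affect any estimate. For each $\ell$, there are $1/\ell$ intervals, $O(m)$ slopes and $O(1/\sigma)$ initial values. This gives $O(D)$ table vectors. The rounding error is an atom with $O(\ell/\rho)$ nonzero entries of size $O(\min(\sigma,v\rho))$. Its norm is
$$O((\ell\sigma v)^{1/2})=O((\bar\lambda/D)^{1/2}).$$

If $\sigma>1$, the unrounded rows already satisfy the same estimate, and we take them as the atom. ∎

*Proof of Proposition 5.1.* Let $D$ be the budget. If $r\rho>1/D$, we store all of $y(\Gamma)$. Assume that $r\rho\le1/D$.

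First take $D=\lceil\eta^{-8/9}\rceil$. By Lemma C.1(1) and the first bound of Lemma C.3, the vector $y(\Gamma)$ is a sum of atoms of total norm $\tilde O(nD^{-1/8})$. Lemma C.2 gives error $\tilde O(nD^{-9/8})+\eta=\tilde O(\eta n)$.

Next take $D=\lceil\bar\lambda^{7/13}\eta^{-10/13}\rceil$, and put $m_0=(\bar\lambda D)^{1/5}$. Use the decomposition in Lemma C.1(2). For $m\le m_0$, apply Lemma C.4 and store how often each table vector occurs. For $m>m_0$, apply the second bound of Lemma C.3 with $v\le\bar\lambda/m$ and $p=O(m)$. The atoms have total norm
$$\tilde O\Big(nm_0(\bar\lambda/D)^{1/2}+nD^{-1/4}\bar\lambda^{3/4}m_0^{-1/4}\Big)=\tilde O\big(n\bar\lambda^{7/10}D^{-3/10}\big).$$
Lemma C.2 gives error $\tilde O(n\bar\lambda^{7/10}D^{-13/10})+\eta=\tilde O(\eta n)$.

Using the smaller of the two budgets proves the claim. ∎

## D Proof of Proposition 5.2

Put $H=\log(1+nU)$. We first justify the restriction to tame parameters. Similar bounds on the parameters appear in [13].

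**Lemma D.1.** *Every sequence with delays in $[1,U]$ has tame optimal parameters.*

*Proof.* We may assume that level $0$ is used, since lowering all levels and adjusting $\beta$ does not increase the score. If it is the only level used, take $\alpha=1$.

Otherwise, two used rates determine the parameters, and the score tends to infinity when a used $\theta_j$ tends to $0$ or to infinity. So the optimum is attained. If $\alpha=1$ there, it is tame. If not, it is a stationary point for its level sequence.

For Geo, stationarity in $\beta$ gives $\sum_i(e^{\theta_{\ell_i}}-1)^{-1}=\sum_is_i\le nU$. Hence $Z(\theta_0)=\log(1+(e^{\theta_0}-1)^{-1})\le H$. The claim follows since $Z$ is positive and decreasing.

For Exp, stationarity gives
$$\sum_i(\theta_{\ell_i}s_i-1)=0=\sum_i\ell_i(\theta_{\ell_i}s_i-1).$$
So $\ell_i$ and $\theta_{\ell_i}s_i$ have zero covariance. If $\alpha>U$, a higher level always gives a larger product $\theta_{\ell_i}s_i$, and the covariance is positive. Thus $Z(\theta_{j-1})-Z(\theta_j)=\log\alpha\le H$. ∎

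To join segments we need boundary states. For bits $a$ and $b$, define $G_T^{ab}$ in the same way as $G_T$, but charge $w$ for each step from $0$ to $1$ in the string formed by $a$, the indicator of $A$, and $b$. Then $G_T=G_T^{00}$, and
$$G^{ab}_{TT'}=\max_{e\in\{0,1\}}\big(G_T^{ae}+G_{T'}^{eb}\big).\tag{1}$$

**Lemma D.2.** *Let $0<\zeta\le1/2$, and let $T$ be a segment of $n'\le n$ delays in $[1,U]$. The four functions $G_T^{ab}$ can be described with error $\zeta n'w/\tau$ on*
$$\mathcal D=\{(c,w):1\le c\le U,\ \tau c/H\le w\le nU\},$$
*using $B(\zeta,\tau)\log^{O(1)}(nU/\zeta)$ bits.*

*Proof.* Cover $\mathcal D$ by polylogarithmically many boxes $[c_0/2,c_0]\times[\lambda c_0,2\lambda c_0]$, where $c_0$ and $\lambda$ are powers of two and $\lambda\ge\tau/(4H)$. In one box, divide the delays, $c$ and $w$ by $c_0$. It then suffices to achieve error $\eta n'$, where $\eta=\min(1/2,\zeta\lambda/\tau)$.

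Suppose that $n'\ge\lambda$. Pad $T$ with $p=\lceil4\lambda\rceil$ zeros at each end whose bit is $1$. A pad gains $pc\ge w$, so some optimal set contains the pads. The gain of the padded sequence is therefore $G_T^{ab}+(a+b)pc-aw$. Its length is $O(n')$, and Proposition 5.1 applies.

Suppose that $n'<\lambda$. Then $n'c\le w$, so a set that is charged twice is no better than the empty set. Thus $G_T^{ab}=\max(Y_0(c),Y_1(c)-w)$, where $Y_j(c)$ is the largest value of $\sum_{i\in A}(c-s_i)$ over the sets charged exactly $j$ times. Each $Y_j$ is either identically $-\infty$, or convex and $n'$-Lipschitz. So $O(\eta^{-1/2})$ numbers suffice.

In both cases the cost is at most $B(\eta,\max(\lambda,1))$, up to polylogarithmic factors. If $\lambda\le\tau$, then $\eta\ge\zeta/(4H)$, which gives the stated bound. If $\lambda>\tau$ and $\eta<1/2$, then $\eta\ge\zeta$ and
$$\lambda^{7/13}\eta^{-10/13}=\lambda^{-3/13}(\tau/\zeta)^{10/13}\le\tau^{7/13}\zeta^{-10/13}.$$
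If $\eta=1/2$, then $B(\eta,\max(\lambda,1))=O(1)$. ∎

*Proof of Proposition 5.2.* Put $\zeta=\epsilon/(4k(1+\log_2n))$. The summary of a segment consists of its length, its sum, and the first description that satisfies Lemma D.2. The stack holds $O(\log n)$ summaries, which gives the memory bound.

By (1), replacing a segment of length $n'$ by its representative changes the gain of the whole sequence by at most $2\zeta n'w/\tau$ on $\mathcal D$. Each position takes part in at most $1+\log_2n$ replacements. So $S'$ has the same length and sum as $S$, and on $\mathcal D$ we have
$$|G_S-G_{S'}|\le\frac{\epsilon nw}{2k\tau}.\tag{2}$$

For $c\ge U$, both gains equal $(nc-\sum_is_i-w)_+$. For $c\le1$, and for $c\le U$ with $w\ge nU$, both vanish. Hence (2) holds whenever $\tau c/w\le H$.

Tame parameters satisfy $\tau c_j/w_j\le H$ for all $j$. Proposition 2.1 therefore gives $|Q_S-Q_{S'}|\le\epsilon n/2$ for tame parameters with $\alpha\ne1$. For $\alpha=1$, the two scores are equal. By Lemma D.1, the returned parameters have additive error at most $\epsilon n$ on $S$. Since $\bar Q_S\ge n$, they are a $(1+\epsilon)$-approximation. ∎
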